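# A Convex Loss Behind Sharp Drifting, and Two Variants That Converge Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp normalization turns the field of a drifting model into the gradient of the log-KDE potential. That potential moves with the model, so it provides neither a fixed loss nor a convergence guarantee. We obtain both without changing the field. We study freely moving samples in continuous time, for Laplacian and half-integer Matérn kernels, at any fixed bandwidth and in any dimension $n$.

Suppose that the log-weights of the samples descend the same potential at rate $\lambda$. For the Laplacian kernel of bandwidth $\sigma$, the squared MMD of the sharp kernel is then nonincreasing along all trajectories if and only if $\lambda\ge 1/(4\sigma^2)$. Strictly above this threshold, adding an arbitrarily small total mass of fresh samples makes the model converge to the data on $\mathbb R^n$. The data and the initialization need only an exponential moment of order $1/\sigma$. For compactly supported data, $\lambda\ge(n+4)/\sigma^2$ and a refresh rate of order $1/t$, the time to reach a given MMD is polynomial in the dimension and the inverse accuracy.

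Weights can also be avoided. On a smooth bounded convex domain, sharp drifting with noise has exactly one stationary law, which tends to the data as the noise vanishes. If negatives are replayed from the training history, any finite number of unweighted particles converges to this law.

## 1 Introduction

Drifting models [1] train a one-step generator by moving its samples along a field that attracts them to the data $p$ and repels them from the model $q$. Franz et al. [2] asked whether this procedure optimizes a scalar loss. They showed that the original field has curl in general, and removed the curl by normalizing with the *sharp kernel* $k^\#$. The resulting field is

$$
V^\#_{p,q}=-\nabla\Phi_q,\qquad \Phi_q=\log\frac{q^\#}{p^\#},\tag{1}
$$

where $p^\#$ and $q^\#$ are kernel density estimates (KDEs) built from $k^\#$.

This settles the question for a single training step. As Franz et al. point out, however, $\Phi_q$ changes whenever $q$ does. It is also not the first variation of a functional, because its derivative in $q$ is proportional to $k^\#(x,y)/q^\#(x)$, which is not symmetric. In particular, (1) is not the Wasserstein gradient field of the KL divergence between the KDEs [3]. Identifiability theorems say what happens if a field vanishes everywhere, and leave open whether training gets there [2, 4]. So what does conservatism give for the whole training run?

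We show that the moving potential is tied to one fixed convex loss, the squared maximum mean discrepancy (MMD) of the sharp kernel. The link appears once the mass of the model is allowed to vary. For a positive measure $m$, the first variation of that loss is $m^\#-p^\#$, which has the same sign as $\Phi_m$ at every point. The gradients of these two functions can disagree. For Laplacian and Matérn kernels, however, the sharp scores are bounded, and the disagreement is controlled by the values of the two functions. We prove three results.

1. **A fixed loss.** If log-weights also descend $\Phi$, at a rate above an explicit dimension-free threshold, then the MMD never increases (Theorem 4). The threshold is exact. No rate suffices for the Gaussian kernel, or for the Laplacian kernel with the original normalization (Proposition 5).
2. **Convergence to the data.** With a vanishing supply of fresh samples, the reweighted dynamics converge to $p$, even from a collapsed initialization (Theorem 6). We assume exponential moments. We assume no density, functional inequality, small bandwidth or property of the trajectory.
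3. **Convergence without weights.** On a smooth bounded convex domain, sharp drifting with noise has a unique stationary law, with an explicit bound on its bias (Theorem 7). With replayed negatives, a finite particle system converges to it, even if there is only one particle (Theorem 8).

Both variants add something to plain drifting. We do not claim that the unmodified dynamics converge.

## 2 Background

**Sharp kernels.** The sharp of a radial kernel $k$ is defined by $\nabla_xk^\#(x,y)=k(x,y)(y-x)$ and decay at infinity [2]. Constant factors cancel in (1), so we set $K(z)=k^\#(z,0)/k^\#(0,0)$ and write $\mu^\#=K*\mu$.

**Assumption 1.** The function $K$ is even, positive, integrable and $C^2$, with $K(0)=1$. Its Fourier transform satisfies $\hat K(\xi)\ge c(1+|\xi|)^{-s}$ for some $c,s>0$. For some constants $L,L_2$,

$$
|\nabla K|\le LK,\qquad \|\nabla^2K\|\le L_2K .
$$

For the Laplacian kernel $e^{-|x-y|/\sigma}$ we have $K(z)=(1+|z|/\sigma)e^{-|z|/\sigma}$, and the assumption holds with $L=1/\sigma$. It holds for every half-integer Matérn kernel, with $L$ equal to the exponential decay rate (Appendix A). Assumption 1 is in force throughout, except where we discuss the Gaussian kernel. It gives $|\nabla\log\mu^\#|\le L$ for every nonzero finite positive measure $\mu$.

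**The kernel norm.** For finite signed measures, let

$$
\langle\mu,\nu\rangle=\iint K(x-y)\,d\mu(x)\,d\nu(y),\qquad \|\mu\|^2=\langle\mu,\mu\rangle .
$$

This is a norm, and $\|q-p\|$ is the MMD. We have $|\mu^\#(x)|\le\|\mu\|$, and probability measures have norm at most one.

**Weighted models.** Let $\mathcal M_L$ be the set of nonzero finite positive measures with $\int e^{L|x|}\,d\mu<\infty$. The data distribution $p$ is a probability measure in $\mathcal M_L$. For $m\in\mathcal M_L$ we write

$$
a=m^\#,\qquad b=p^\#,\qquad w=a-b,\qquad \Phi_m=\log(a/b),\qquad \mathcal E(m)=\tfrac12\|m-p\|^2 .
$$

The loss $\mathcal E$ is strictly convex in $m$, and

$$
\|m-p\|^2=\int w\,dm-\int w\,dp.\tag{2}
$$

The bounds $e^{-L|y|}K(x)\le K(x-y)\le e^{L|y|}K(x)$ show that $\Phi_m$ is bounded. Multiplying $m$ by a constant only adds a constant to $\Phi_m$. Thus $-\nabla\Phi_m$ is exactly the sharp field (1) of the normalized model $q=m/m(\mathbb R^n)$.

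## 3 Reweighted Sharp Drifting Descends a Fixed Loss

The connection with the MMD can already be seen in the log-KDE loss with its negatives frozen.

**Proposition 2.** *A probability measure $q\in\mathcal M_L$ minimizes $q'\mapsto\int\Phi_q\,dq'$ over all probability measures if and only if $q=p$.*

*Proof.* If $q=p$, then $\Phi_q=0$. Conversely, let $q$ be a minimizer, and put $m=e^{-\inf\Phi_q}q$. Then $w\ge0$ everywhere, and $w=0$ holds $m$-almost everywhere. By (2), $m=p$. Comparing masses gives $q=p$. ∎

### 3.1 Letting the Weights Follow the Potential

Give each sample a position $X$ and a weight $W$, and let $m_t$ be the resulting weighted measure. The sample contributes $W\Phi_{m_t}(X)$ to the frozen log-KDE loss. Descending this contribution, per unit weight, in both $X$ and $\log W$ gives

$$
\dot X=-\nabla\Phi_{m_t}(X),\qquad \frac{d}{dt}\log W=-\lambda\,\Phi_{m_t}(X).\tag{3}
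$$

We also allow fresh samples to enter from a probability measure $\rho\in\mathcal M_L$, according to a continuous schedule $r\ge0$. Then

$$
\partial_tm_t=\nabla\cdot(m_t\nabla\Phi_{m_t})-\lambda\Phi_{m_t}m_t+\lambda\,r(\lambda t)\,\rho .\tag{4}
$$

Solutions are understood through the characteristics (3). They exist for all time and are unique (Lemma 9). Plain sharp drifting is the case $\lambda=0$. For $\lambda>0$ we set

$$
\gamma=\frac{L^2}{4\lambda},\qquad \kappa=1-\sqrt\gamma,\qquad
\mathcal I(m)=\int\Big(\frac{a+b}2|\nabla\Phi_m|^2+\lambda\,w\,\Phi_m\Big)dm .
$$

Both terms of the integrand are nonnegative.

**Lemma 3 (Pointwise comparison).** *Write $\Phi=\Phi_m$ and $A=\frac{a+b}2|\nabla\Phi|^2$. At every point,*

$$
w^2\le\frac{a+b}2\,w\Phi,\tag{5}
$$

$$
\nabla w\cdot\nabla\Phi\ \ge\ A-L\sqrt{A\,w\Phi}\ \ge\ -\frac{L^2}4\,w\Phi .\tag{6}
$$

*Proof.* Inequality (5) says that the logarithmic mean of $a$ and $b$ is at most their arithmetic mean. Let $s_a=\nabla\log a$ and $s_b=\nabla\log b$, so that $\nabla\Phi=s_a-s_b$. Then

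$$
\nabla w=as_a-bs_b=\frac{a+b}2\nabla\Phi+w\,\frac{s_a+s_b}2 .
$$

Both scores have length at most $L$, so $\nabla w\cdot\nabla\Phi\ge A-L|w||\nabla\Phi|$. By (5), $|w||\nabla\Phi|\le\sqrt{A\,w\Phi}$. This proves the first inequality in (6). Completing the square proves the second. ∎

**Theorem 4 (A fixed loss).** *Let $\lambda\ge L^2/4$ and $m_0\in\mathcal M_L$. Along (4),*

$$
\frac d{dt}\mathcal E(m_t)\le-\kappa\,\mathcal I(m_t)+\lambda\,r(\lambda t)\,\|m_t-p\| .\tag{7}
$$

*In particular, $\mathcal E$ is nonincreasing when $r=0$. If also $\lambda>L^2/4$, its derivative is negative unless $\Phi_{m_t}$ and $\nabla\Phi_{m_t}$ both vanish on the support of $m_t$.*

*Proof.* By Lemma 9,

$$
\frac d{dt}\mathcal E(m_t)=-\int(\nabla w\cdot\nabla\Phi+\lambda w\Phi)\,dm_t+\lambda r(\lambda t)\langle m_t-p,\rho\rangle .\tag{8}
$$

Apply (6) together with $L\sqrt{A\,w\Phi}\le\sqrt\gamma\,(A+\lambda w\Phi)$ and $\|\rho\|\le1$. ∎

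The theorem includes systems of finitely many weighted particles, provided each particle is counted in the KDE that it sees.

### 3.2 The Rate, the Kernel and the Normalization All Matter

**Proposition 5.** *Let $r=0$ and $n\ge1$. In each of the following cases there are finitely supported $p$ and $m_0$ for which $\mathcal E(m_t)$ has positive derivative at $t=0$.*

1. *The kernel is Laplacian or half-integer Matérn with decay rate $L$, and $0\le\lambda<L^2/4$.*
2. *The kernel is Gaussian, and $\lambda\ge0$ is arbitrary.*
3. *The kernel is Laplacian, positions follow the original field of [1], and weights change at arbitrary finite rates.*

The examples are given in Appendix B. In the first two, a light outlier sits in the tail of a heavy cluster, where the score is large. In the third, $w$ vanishes on the model, and the original and sharp fields point in opposite directions there.

## 4 Convergence to the Data

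A decreasing loss does not by itself give convergence. When $r=0$, a model consisting of one atom remains a single atom. A very small refresh removes this obstacle and every other one.

**Theorem 6 (Global convergence).** *Let $p,m_0,\rho\in\mathcal M_L$ be probability measures with $\operatorname{supp}p\subseteq\operatorname{supp}\rho$, and let $m_t$ solve (4).*

**(a)** *Let $\lambda>L^2/4$. Let $r$ be continuous and nonincreasing, with*

$$
0<r(t)\le\frac{\kappa}{3(1+t)},\qquad \lim_{t\to\infty}\frac{\log r(t)}{\log t}=-1 .
$$

*Then $\|m_t-p\|\to0$ and $m_t(\mathbb R^n)\to1$, and the normalized model converges weakly to $p$.*

**(b)** *Suppose that $p$ is supported in a ball of radius $R\ge1/L$ and that $\rho$ is uniform on this ball. Let $\lambda\ge(n+4)L^2$ and $r(t)=1/(4(1+t))$. There is an absolute constant $C$ such that, for every $\delta\in(0,1]$,*

$$
\|m_t-p\|^2\le2\delta\qquad\text{whenever}\qquad \lambda t\ \ge\ C\,\frac{n^2LR}{\delta^5}\,\log^2\frac{20LR}\delta .
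$$

In part (a), the refresh can be chosen without knowing the data. One may take a standard Gaussian for $\rho$, and

$$
r(t)=\frac{\eta}{(e+t)\log^2(e+t)},\qquad 0<\eta\le\kappa/3 .
$$

The mass added over the entire run is then $\eta$, which can be arbitrarily small.

*Proof sketch.* Suppose that the loss is large during a time window in which little of it is dissipated. By (2), there is a ball near the data on which the deficit $p^\#-m^\#$ is positive. Since dissipation is small, the model KDE can hardly rise anywhere during the window.

Now follow a fresh sample born in this ball. Its weight $W$ grows exponentially. Transport may carry it far into the tails, where the deficit is smaller. By (6), however, the deficit at its position decays no faster than $W^{-\gamma}$. The sample therefore dissipates an amount proportional to $W^{1-\gamma}$. Since $\gamma<1$, this makes up for its small initial mass. Thus the same threshold governs descent and escape. Appendix C contains the complete proof.

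## 5 Convergence Without Weights

The convex structure also controls unweighted samples, once they receive noise. Let $\Omega\subset\mathbb R^n$ be a bounded open convex set with smooth boundary and diameter $D$, and suppose that $\operatorname{supp}p\subseteq\bar\Omega$. Let $\pi$ be the uniform probability measure on $\Omega$, and fix an inverse noise level $\beta\ge1$.

### 5.1 Noise Leaves One Equilibrium

For a fixed law $\nu$ of negatives on $\bar\Omega$, consider

$$
dX_t=V^\#_{p,\nu}(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\tag{9}
$$

with normal reflection at $\partial\Omega$. Because the sharp field is conservative, the unique invariant law of (9) is the Gibbs measure

$$
G[\nu]=\frac{\Gamma[\nu]}{\Gamma[\nu](\Omega)},\qquad\text{where}\quad \Gamma[m]=\Big(\frac{p^\#}{m^\#}\Big)^{\beta}\pi .
$$

A law $q$ is *stationary for noisy sharp drifting* if it is invariant for its own field, that is, if $q=G[q]$.

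**Theorem 7 (Unique equilibrium).** *For every $\beta\ge1$ there is exactly one stationary law $q_\beta$. A positive multiple $m_*=\alpha_*q_\beta$ satisfies $m_*=\Gamma[m_*]$ and*

$$
\|m_*-p\|^2\le\frac{1+n+n\log(1+3\beta LD/n)}{\beta}.\tag{10}
$$

*Moreover, $\|q_\beta-p\|\le C\|m_*-p\|$, where $C$ depends only on $K$ and $\Omega$.*

*Proof of existence and uniqueness.* The map $G$ is weakly continuous on the compact convex set of probability measures on $\bar\Omega$. By the Schauder–Tychonoff theorem it has a fixed point $q$. Since $\Gamma[\alpha q]=\alpha^{-\beta}\Gamma[q]$, choosing $\alpha^{1+\beta}=\Gamma[q](\Omega)$ turns any fixed point of $G$ into a fixed point $\alpha q$ of $\Gamma$.

For any two nonzero finite positive measures on $\bar\Omega$, with KDEs $a_1,a_2$,

$$
\langle m_1-m_2,\Gamma[m_1]-\Gamma[m_2]\rangle=\int b^\beta(a_1-a_2)(a_1^{-\beta}-a_2^{-\beta})\,d\pi\le0 .\tag{11}
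$$

If both are fixed points of $\Gamma$, the left side equals $\|m_1-m_2\|^2$. Hence they coincide. ∎

The two bounds are proved in Appendix D. For $\beta>1$, the equation $m=\Gamma[m]$ is the Euler–Lagrange equation, for $m=f\pi$, of the convex functional

$$
\frac12\|m\|^2-\frac{\beta}{\beta-1}\int p^\#f^{1-1/\beta}\,d\pi .
$$

Setting $\beta=\infty$ recovers $\mathcal E$ up to a constant.

### 5.2 Replay Reaches the Equilibrium

Let $N$ particles follow

$$
dX^i_t=V^\#_{p,\nu_t}(X^i_t)\,dt+\sqrt{2/\beta}\,dB^i_t,\qquad
\nu_t=\frac1{1+t}\Big(\nu_0+\int_0^t\frac1N\sum_{i=1}^N\delta_{X^i_s}\,ds\Big),\tag{12}
$$

with independent Brownian motions and normal reflection. The negatives are thus replayed from a memory bank that holds the whole history.

**Theorem 8 (Finite-particle convergence).** *There are $c,C>0$, depending only on $K$, $\Omega$ and $\beta$, with the following property. For every $N\ge1$, all initial positions in $\bar\Omega$, every probability measure $\nu_0$ on $\bar\Omega$, every $i$ and all $t\ge1$,*

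$$
\mathbb E\|\nu_t-q_\beta\|^2\le Ct^{-c},\qquad \big|\operatorname{Law}(X^i_t)-q_\beta\big|_{\rm TV}\le Ct^{-c/2}.
$$

*Furthermore, $\|\nu_t-q_\beta\|\to0$ almost surely.*

*Proof sketch.* At late times the bank changes slowly, so each particle is distributed almost as $G[\nu_t]$. By (11), moving $\nu$ toward $G[\nu]$ reduces the angle between $\nu$ and $m_*$ in the kernel inner product. The complete proof is in Appendix D.

## 6 Related Work

**Drifting and its dynamics.** The sharp kernel, the log-KDE potential and the boundedness of the sharp Laplacian field come from Franz et al. [2]. The same score-difference field is studied as kernel-gradient drifting in [5]. Cao et al. [6] proposed a gradient-flow reading of KDE score differences. Gretton et al. [3] showed that the corresponding dissipation claim is not established, and that the Gaussian field barely moves mass between distant modes. Lee and Chun [4] prove identifiability for the original field and list convergence of training as open.

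Balasubramanian [7] gives finite-particle rates for drifting, and Stéphanovitch and Aamari [8] study fixed-scale obstructions and multihead acceleration. Shen et al. [9] use an unbalanced transport field and obtain conditional convergence. Theorems 6 and 8 keep the field (1) at one arbitrary bandwidth and put no hypothesis on the trajectory.

**Transport with reweighting.** The form of (4) comes from Wasserstein–Fisher–Rao geometry [10] and birth–death dynamics [11, 12]. Escape through exponential growth of underrepresented mass is an idea of Chizat and Bach [13] and Rotskoff et al. [11]. The latter also consider reinjection from a prior. Chizat [14] and Gladin et al. [15] analyze related flows for convex objectives and for the MMD. The convergence analyses in these works concern gradient flows, in which the driving potential is the first variation of the loss. Lemma 3 replaces that property here.

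Without transport, multiplying weights by $p^\#/m^\#$ is the image space reconstruction algorithm [16], which is known to decrease a least-squares loss [17]. What we add is that descent survives normalized transport, with an exact threshold, and that it leads to global convergence on $\mathbb R^n$.

**Self-interacting diffusions.** The averaging principle behind Theorem 8 is due to Benaïm, Ledoux and Raimond [18], and symmetric interactions are treated in [19]. Logarithms of history-based KDEs also serve as biasing potentials in molecular simulation [20, 21], where the history is importance-weighted. For the unweighted, nonsymmetric interaction (12), the additional ingredient is (11). The angle that we use is the one underlying the Cauchy–Schwarz divergence [22].

## 7 Conclusion

The log-KDE potential changes during training, but it stays aligned with a single convex loss on positive measures. Sharp normalization makes this alignment usable in two ways. Its bounded scores let reweighting absorb any increase of the loss caused by transport. Its conservatism makes the noisy equilibria Gibbs measures, to which a monotonicity argument applies. Each route gives a globally convergent variant of drifting with the field left as it is.

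**Limitations and future work.** Our samples move freely in continuous time and see the exact data KDE. Neural parameterizations, minibatched positives, leave-one-out estimates and guidance are not covered. Theorem 6(b) bounds the time of a population flow, in MMD, before the weights are normalized. It does not bound the number of particles needed to simulate that flow, and we do not claim that its exponent is optimal. The exponent in Theorem 8 that our proof gives is exponentially small in $\beta LD$. Finally, Proposition 5 concerns the monotonicity of $\mathcal E$ only. It does not show that convergence fails in the three cases listed.

## Appendix A. Kernels and Well-Posedness

### A.1 Half-Integer Matérn Kernels

Write the kernel as $Q_j(L|z|)e^{-L|z|}$. Here $Q_j$ has degree $j$ and positive coefficients, and $j=0$ gives the Laplacian. By [2], $K(z)=\psi(|z|)$ with $\psi(s)=Q_{j+1}(Ls)e^{-Ls}$.

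This is a Matérn kernel of smoothness $j+3/2$. It is therefore $C^2$, and $\hat K$ is a positive multiple of $(L^2+|\xi|^2)^{-j-(n+3)/2}$. Since $\psi$ is decreasing and $Q_{j+1}'\ge0$,

$$
0\le-\frac{\psi'(s)}{\psi(s)}=L\Big(1-\frac{Q_{j+1}'(Ls)}{Q_{j+1}(Ls)}\Big)\le L,
$$

and this ratio tends to $L$ as $s\to\infty$. The eigenvalues of $\nabla^2K$ are $\psi''(s)$ and $\psi'(s)/s$. Each is $e^{-Ls}$ times a polynomial of degree at most $j+1$, and is thus bounded by a multiple of $\psi$. This verifies Assumption 1.

### A.2 The Flow

Label a sample by its birth time $s$ and birth place $x$. The labels carry the measure

$$
\mu(ds,dx)=\delta_0(ds)\,m_0(dx)+\lambda r(\lambda s)\,ds\,\rho(dx).
$$

A solution of (4) is a family $(X_t(s,x),W_t(s,x))$ that equals $(x,1)$ for $t\le s$ and solves (3) for $t\ge s$, with

$$
m_t=\int_{s\le t}W_t(s,x)\,\delta_{X_t(s,x)}\,d\mu(s,x).\tag{13}
$$

We require the *state* $(X_t-x,\log W_t)$ to be continuous and bounded on bounded time intervals.

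**Lemma 9.** *For $p,m_0,\rho\in\mathcal M_L$ there is a unique solution for all $t\ge0$. It stays in $\mathcal M_L$, satisfies (4) against bounded $C^1$ test functions with bounded gradient, and satisfies (8).*

*Proof.* Fix a finite time interval. At the zero state, $\Phi_{m_t}$ is uniformly bounded, by the exponential moments. For every state, $|\nabla\Phi_{m_t}|\le2L$ and $\|\nabla^2\Phi_{m_t}\|\le2(L_2+L^2)$.

Suppose that two states differ by $\eta\le1$ in the supremum norm. By Assumption 1, their KDEs satisfy $|\log(\tilde a/a)|\le(1+L)\eta$ and $|\nabla\tilde a-\nabla a|\le C\eta\,a$. Hence their potentials, and the gradients of these, differ by at most $C\eta$ everywhere. The right side of (3) is therefore globally Lipschitz in the state, and Picard iteration gives a unique solution.

Bounded displacements and weights give $m_t\in\mathcal M_L$. The two identities follow by differentiating under the integral in (13), since $K$, $\nabla K$, $\dot X$ and $\dot W$ are bounded. ∎

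## Appendix B. Proof of Proposition 5

All atoms lie on the first coordinate axis. The gradients at these atoms then point along that axis, and we denote their components by primes. The dynamics are a finite system of ODEs, so (8) also holds for the Gaussian kernel.

**Cases 1 and 2.** Write $K(z)=\psi(|z|)$ and $s_R=-\psi'(R)/\psi(R)$. As $R\to\infty$, we have $s_R\to L$ in case 1 and $s_R\to\infty$ in case 2. Put $\zeta=L/2$ in case 1 and $\zeta=1$ in case 2. In both cases, $\zeta^2-\zeta s_R+\lambda$ has a limit in $[-\infty,0)$.

The function $-\psi'/(1-\psi)=(\log(1-\psi))'$ is continuous on $(0,\infty)$, is unbounded near zero and tends to zero at infinity. Fix $\xi>0$ at which it equals $\zeta$. With $\epsilon=\psi(R)$, set

$$
m_0=(1-\epsilon^2)\delta_R+\epsilon^2\delta_0,\qquad p=(1-\epsilon^2)\delta_R+\epsilon^2\delta_{-\xi}.
$$

We use the identities $\Phi=\log(1+w/b)$ and $\Phi'=(w'-wb'/b)/a$.

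At the point $0$ we have $w=\epsilon^2(1-\psi(\xi))$ and $w'=\zeta w$. As $R\to\infty$, we also have $a\sim b\sim\epsilon$ and $b'/b\sim s_R$ there. Consequently,

$$
w'\Phi'+\lambda w\Phi=\frac{w^2}{a}\Big(\zeta^2-\zeta s_R(1+o(1))+\lambda+o(1)\Big)\le-c\,\epsilon^3
$$

for some $c>0$ and all large $R$.

At the point $R$ we have $a,b\to1$, $b'\to0$ and $|w|+|w'|=O(R\epsilon^3)$. The same expression is thus $O(R^2\epsilon^6)$ there. By (8), the derivative of $\mathcal E$ is at least $c\epsilon^5-O(R^2\epsilon^6)$. This is positive for large $R$, because $R^2\psi(R)\to0$.

**Case 3.** By scaling, take $\sigma=1$. The original field is

$$
V^{\rm drift}=\frac{\nabla p^\#}{k*p}-\frac{\nabla m^\#}{k*m},\qquad k(z)=e^{-|z|}.
$$

Let $p=\frac14\delta_{-3/2}+\frac12\delta_0+\frac14\delta_{3/2}$ and $m_0=\alpha(\delta_{-1/2}+\delta_{1/2})$, with $\alpha$ chosen so that $w(\pm\frac12)=0$. With $S=e^{-1}-e^{-1/2}-2e^{-2}$, direct evaluation gives

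$$
V^\#(\tfrac12)=\frac{S}{3e^{-2}+3e^{-1/2}+2e^{-1}}+\frac1{e+2}\in(0.039,\,0.041),
$$

$$
V^{\rm drift}(\tfrac12)=\frac{S}{e^{-2}+2e^{-1/2}+e^{-1}}+\frac1{e+1}\in(-0.029,\,-0.027).
$$

Both fields are odd. Since $w=0$ at the atoms of $m_0$, changing their weights has no first-order effect on $\mathcal E$, and $\nabla w=-bV^\#$ at these atoms. The derivative of $\mathcal E$ is therefore $-\int b\,V^\#\cdot V^{\rm drift}\,dm_0>0$. ∎

## Appendix C. Proof of Theorem 6

Replacing $x$ by $\sqrt\lambda\,x$ and $t$ by $\lambda t$ reduces the theorem to $\lambda=1$. It leaves $\gamma$, $\kappa$ and $LR$ unchanged. From now on, $\lambda=1$ and $L^2=4\gamma<4$.

Write $H(t)=\|m_t-p\|$ and $\mathcal I(t)=\mathcal I(m_t)$. In the next three lemmas, $r$ is any continuous nonincreasing schedule with $0<r(t)\le\kappa/(3(1+t))$.

### C.1 Basic Estimates

**Lemma 10.** *For all $t$ and $x$,*

$$
H(t)\le3,\qquad \Big|\int w\,dm_t\Big|\le\sqrt{10\,\mathcal I(t)},\qquad \partial_ta(x)\le h(t):=3\sqrt{\mathcal I(t)}+r(t).
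$$

*Proof.* Let $y=\|m_t\|$. By (5) and the Cauchy–Schwarz inequality,

$$
\Big(\int w\,dm_t\Big)^2\le\mathcal I\int\frac{a+b}2\,dm_t\le\mathcal I\,\frac{y^2+y}2 .\tag{14}
$$

If $H=3$, then $y\ge2$ and $\int w\,dm_t\ge y^2-y$. Hence $\mathcal I\ge2y(y-1)^2/(y+1)\ge4/3$. At such a time, (7) gives $\dot{\mathcal E}\le-4\kappa/3+\kappa<0$. Since $H(0)\le2$, we conclude that $H\le3$ at all times. Then $y\le4$, and (14) gives the second bound.

For the third bound, put $f=L|\nabla\Phi|+\Phi_-$, where $\Phi_-=\max(-\Phi,0)$. Testing (4) with $K(x-\cdot)$ gives

$$
\partial_ta(x)\le(fm_t)^\#(x)+r\le\|fm_t\|+r .
$$

Since $K\ge0$ and $2f(z)f(z')\le f(z)^2+f(z')^2$,

$$
\|fm_t\|^2\le\int f^2a\,dm_t\le(2L^2+1)\int\Big(\frac a2|\nabla\Phi|^2+a\Phi_-^2\Big)dm_t .
$$

Where $\Phi<0$ we have $b-a=a(e^{\Phi_-}-1)\ge a\Phi_-$. Thus $a\Phi_-^2\le w\Phi$ everywhere, and the right side is at most $9\mathcal I$. ∎

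### C.2 Dissipation in a Time Window

For $\delta\in(0,1]$, call $\omega>0$ *admissible* if

$$
p\big\{y:\ \rho\big(\bar B(y,\delta/(10L))\big)<\omega\big\}\le\delta/4 .
$$

An admissible $\omega$ exists because $\operatorname{supp}p\subseteq\operatorname{supp}\rho$.

**Lemma 11.** *Let $\omega$ be admissible for $\delta$, let $\Lambda\ge1$, and put $\tau=24\Lambda/\delta$. Suppose that $H^2\ge\delta$ on $[t_0,t_0+\tau]$ and that $r(t_0)\tau\le\delta e^{-\gamma\Lambda}/16$. Then*

$$
J:=\int_{t_0}^{t_0+\tau}\mathcal I\,dt\ \ge\ \min\Big\{\frac{\delta^2e^{-2\gamma\Lambda}}{48^2\,\tau},\ \ \frac{r(t_0+\tau)\,\omega\,\delta}8\big(e^{(1-\gamma)\Lambda}-1\big)\Big\}.
$$

*Proof.* Assume that $J$ is smaller than the first term. Then

$$
\int_{t_0}^{t_0+\tau}h\,dt\le3\sqrt{\tau J}+r(t_0)\tau\le\frac\delta8e^{-\gamma\Lambda}.\tag{15}
$$

We show that $J$ is at least the second term.

*Step 1: a ball with a deficit.* Let $g=b-a=-w$, and note that $g\le b\le1$. Choose $t_1\in[t_0,t_0+1]$ with $\mathcal I(t_1)\le J\le\delta^2/160$. At time $t_1$, (2) and Lemma 10 give

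$$
\int g\,dp=H^2-\int w\,dm_{t_1}\ge\frac{3\delta}4 .
$$

The exceptional set in the definition of $\omega$ contributes at most $\delta/4$ to this integral. So there is a point $y$ with $g(y)\ge\delta/2$ whose ball $B=\bar B(y,\delta/(10L))$ has $\rho(B)\ge\omega$.

The functions $\log a$ and $\log b$ are $L$-Lipschitz, and $a(y)\le b(y)\le1$. For $x\in B$, at time $t_1$, we obtain

$$
g(x)\ge e^{-\delta/10}b(y)-e^{\delta/10}a(y)\ge g(y)-2\sinh(\delta/10)\ge\delta/4 .
$$

*Step 2: a fresh sample keeps a deficit.* Consider a sample born at $x\in B$ at a time $s\in[t_1,t_1+1]$. We now evaluate all functions along its trajectory, and put $v=-\Phi$. Then $\dot W=vW$ and $w\Phi=gv$. By Lemma 10, its deficit at birth is at least $\delta/4-\int_{t_1}^sh\,dt\ge\delta/8$.

Follow the sample until $g$ vanishes, $W$ reaches $e^\Lambda$, or the window ends. By (6) and Lemma 10,

$$
\dot g=\nabla w\cdot\nabla\Phi-\partial_ta\ge-\gamma gv-h .
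$$

Hence $\frac d{dt}(W^\gamma g)\ge-e^{\gamma\Lambda}h$, and (15) gives

$$
W^\gamma g\ge\frac\delta4-e^{\gamma\Lambda}\int_{t_0}^{t_0+\tau}h\,dt\ge\frac\delta8 .\tag{16}
$$

In particular, $g$ does not vanish.

*Step 3: its weight grows exponentially.* Let $z=g/b=1-e^{\Phi}$. Then

$$
\dot z=e^\Phi|\nabla\Phi|^2-\frac{\partial_ta}b\ge-\frac hg\,z .
$$

By (15) and (16), the integral of $h/g$ along this part of the trajectory is at most one. At birth, $z\ge g\ge\delta/8$. Therefore $v\ge z\ge\delta/(8e)>\delta/22$ throughout. The weight reaches $e^\Lambda$ before time $s+22\Lambda/\delta\le t_0+\tau$.

*Step 4: the growth is dissipated.* Up to that time, (16) gives

$$
\int W\,w\Phi\,dt=\int g\,\dot W\,dt\ge\frac\delta8\int_1^{e^\Lambda}W^{-\gamma}\,dW\ge\frac\delta8\big(e^{(1-\gamma)\Lambda}-1\big).
$$

The labels in $[t_1,t_1+1]\times B$ have measure at least $r(t_0+\tau)\,\omega$. The integrand of $\mathcal I$ is nonnegative, so integrating over these labels in (13) proves the claim. ∎

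### C.3 A Finite-Time Criterion

**Lemma 12.** *Let $\omega$ be admissible for $\delta$. Suppose that $T$ and $\Lambda\ge1$ satisfy*

$$
\kappa T\ge4\cdot10^7\,\Lambda^2\delta^{-4}e^{2\gamma\Lambda},\tag{17}
$$

$$
\kappa T\,r(T)\,\omega\,\delta^2\big(e^{(1-\gamma)\Lambda}-1\big)\ge5000\,\Lambda .\tag{18}
$$

*Then $H(T)^2\le2\delta$.*

*Proof.* Put $\tau=24\Lambda/\delta$. On $[T/2,T]$ we have $r(T)\le r\le1/T$. Condition (17) gives $\tau/T\le\delta e^{-\gamma\Lambda}/16$. Lemma 11 therefore applies to every window of length $\tau$ in $[T/2,T]$ on which $H^2\ge\delta$.

We have $24^3\cdot48^2<4\cdot10^7$ and $8\cdot24^2<5000$. So (17) and (18) make both terms in Lemma 11 at least $24\tau/(\kappa T)$. By (7) and $H\le3$, the loss falls by at least $21\tau/T$ over each such window.

Suppose that $H^2\ge\delta$ on all of $[T/2,T]$. Disjoint windows cover a length of at least $T/4$, so the loss falls by at least $21/4$ over consecutive windows. This contradicts $0\le\mathcal E\le9/2$. Thus $H^2<\delta$ somewhere in $[T/2,T]$.

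If $H(T)^2>\delta$, let $s$ be the last time before $T$ at which $H^2=\delta$. Divide $[s,T]$ into full windows and one remainder shorter than $\tau$. The loss falls over every full window, and it rises by at most $3\tau/T\le3\delta/16$ on the remainder. Hence $H(T)^2\le\delta+3\delta/8$. ∎

### C.4 Proof of Part (a)

Fix $\delta$ and an admissible $\omega$, and put $\Lambda=\frac14\log T$. The right side of (17) is $O(T^{\gamma/2}\log^2T)$. The left side of (18) is $T^{(1-\gamma)/4-o(1)}$. Both conditions therefore hold for all large $T$. Since $\delta$ is arbitrary, $H(t)\to0$. In particular, $a\to b$ uniformly, and $\Phi\to0$ uniformly on bounded sets.

It remains to exclude mass that spreads thinly toward infinity. We use a covering estimate of the kind found in [23]. On a unit lattice cube $Q'$ we have $a\ge e^{-L\sqrt n}m_t(Q')$ and $b\le e^{L\sqrt n}\int_{Q'}b\,dx$. Since $-\Phi\le b/a-1$, every union $U$ of such cubes satisfies

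$$
-\int_U\Phi\,dm_t\le C_0\int_Ub\,dx-m_t(U),\qquad C_0=e^{2L\sqrt n}.\tag{19}
$$

The mass $M=m_t(\mathbb R^n)$ obeys $\dot M=-\int\Phi\,dm_t+r$. Taking $U=\mathbb R^n$ shows that $M$ is bounded.

Next let $Q$ be a finite union of lattice cubes. For every ball $B_S$ centered at the origin,

$$
m_t(Q)\int_{B_S}K\,dx\le\int_{Q+B_S}a\,dx\ \longrightarrow\ \int_{Q+B_S}b\,dx\le\int K\,dx .
$$

Letting $S\to\infty$ gives $\limsup_t m_t(Q)\le1$. Now (19) with $U=Q^c$ yields

$$
\dot M\le o(1)+C_0\int_{Q^c}b\,dx+1-M .
$$

Letting $Q$ exhaust $\mathbb R^n$, we obtain $\limsup_tM\le1$. Finally,

$$
\int|a-b|\,dx=(M-1)\int K\,dx+2\int(b-a)_+\,dx .
$$

The last integral tends to zero by dominated convergence. Hence $a\to b$ in $L^1$ and $M\to1$. Taking Fourier transforms and dividing by $\hat K>0$ gives $\hat m_t\to\hat p$ pointwise. Lévy's continuity theorem gives weak convergence. ∎

### C.5 Proof of Part (b)

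Here $\gamma\le1/(4(n+4))\le1/20$. Thus $\kappa>3/4$, and the schedule satisfies $r(t)\le\kappa/(3(1+t))$.

Put $\ell=\log(20LR/\delta)\ge\log20$. Shrink the support of $\rho$ by the factor $e^{-\ell}$ about any one of its points $y$. The result lies inside both that support and $\bar B(y,\delta/(10L))$. So $\omega=e^{-n\ell}$ is admissible.

Take $\Lambda=2(n+4)\ell\ge29$. Since $e^{\Lambda/4}\ge\Lambda$ and $e^\ell\ge20/\delta$,

$$
e^{(1-\gamma)\Lambda}\ge e^{\Lambda/4}e^{\Lambda/2}\ge\Lambda e^{(n+4)\ell}\ge\frac{160000\,\Lambda}{\omega\delta^2}.
$$

For $T\ge1$ we have $\kappa Tr(T)\ge3/32$, so (18) holds. Also $e^{2\gamma\Lambda}\le e^\ell=20LR/\delta$. Thus (17) holds whenever $T\ge Cn^2LR\,\ell^2\delta^{-5}$, for an absolute constant $C$. Lemma 12 completes the proof. ∎

## Appendix D. Noise and Replay

Let $k_0=e^{-LD}$. For probability measures $\mu,\nu$ on $\bar\Omega$, we have $k_0\le\mu^\#\le1$ on $\bar\Omega$ and $k_0\le\langle\mu,\nu\rangle\le1$. The formula $\alpha_*^{1+\beta}=\Gamma[q_\beta](\Omega)$ then gives $k_0\le\alpha_*\le1/k_0$.

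The kernel norm also controls total mass. Choose $\chi\in C_c^\infty$ equal to one on $\bar\Omega$. For a signed measure $\mu$ on $\bar\Omega$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
|\mu(\bar\Omega)|\le C_\Omega\|\mu\|,\qquad C_\Omega^2=(2\pi)^{-n}\int|\hat\chi|^2/\hat K\,d\xi<\infty .\tag{20}
$$

### D.1 The Bounds in Theorem 7

Write $m_*=f\pi$, where $f=(b/a)^\beta$ is continuous on $\bar\Omega$. Then $w=b(f^{-1/\beta}-1)$. We use $b\le1$, together with $f^{1-1/\beta}-f\le1/\beta$ and $1-f^{-1/\beta}\le\beta^{-1}\log f$. These give

$$
\int w\,dm_*\le\frac1\beta,\qquad -\int w\,dp\le\frac1\beta\max\{0,\log\max f\}.
$$

Suppose that $f(x)\ge1$ at some $x\in\bar\Omega$, so that $a(x)\le b(x)\le1$. Put $\theta=(1+3\beta LD/n)^{-1}$. By convexity, the set $x+\theta(\Omega-x)$ lies in $\Omega$. It has $\pi$-measure $\theta^n$ and lies within distance $\theta D$ of $x$. The logarithm of $y\mapsto K(x-y)f(y)$ is $3\beta L$-Lipschitz, and $3\beta L\theta D\le n$. Therefore

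$$
1\ge a(x)=\int K(x-y)f(y)\,d\pi(y)\ge\theta^ne^{-n}f(x).
$$

Hence $\log\max f\le n+n\log(1/\theta)$, and (2) gives (10).

By (20), $|\alpha_*-1|\le C_\Omega\|m_*-p\|$. It follows that $\|q_\beta-p\|\le(1+C_\Omega)\|m_*-p\|$. ∎

### D.2 Proof of Theorem 8

The drift in (12) is a bounded adapted functional of the paths. Girsanov's theorem therefore constructs the process from reflected Brownian motion, uniquely in law. All constants below depend only on $K$, $\Omega$ and $\beta$.

*Step 1: a Lyapunov function for the bank.* For a probability measure $\nu$ on $\bar\Omega$, define

$$
\alpha(\nu)=\frac{\langle\nu,m_*\rangle}{\|\nu\|^2}\in[k_0^2,k_0^{-2}],\qquad m_\nu=\alpha(\nu)\,\nu,\qquad F(\nu)=\|m_\nu-m_*\|^2 .
$$

Thus $m_\nu$ is the orthogonal projection of $m_*$ onto the line through $\nu$. The first variation of $F$ is

$$
\varphi_\nu=2\alpha(\nu)\,(m_\nu-m_*)^\#,
$$

and $\int\varphi_\nu\,d\nu=0$. By (11), $\Gamma[m_*]=m_*$ and orthogonality,

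$$
\langle m_\nu-m_*,\Gamma[m_\nu]\rangle\le\langle m_\nu-m_*,m_*\rangle=-F(\nu).
$$

The measure $\Gamma[m_\nu]$ is a multiple of $G[\nu]$ with mass at most $k_0^{-3\beta}$. Consequently,

$$
\int\varphi_\nu\,dG[\nu]\le-c_0F(\nu),\qquad c_0=2k_0^{3\beta+2}.\tag{21}
$$

By (20), $|\alpha(\nu)-\alpha_*|\le C_\Omega\sqrt{F(\nu)}$. Since $\alpha_*(\nu-q_\beta)=(m_\nu-m_*)+(\alpha_*-\alpha(\nu))\nu$, and since KDEs are bounded below on $\bar\Omega$, we obtain

$$
\|\nu-q_\beta\|\le C\sqrt{F(\nu)},\qquad |G[\nu]-q_\beta|_{\rm TV}\le C\|\nu-q_\beta\| .\tag{22}
$$

The same lower bounds show that $F(\nu)$, $\varphi_\nu(x)$ and $\nabla\Phi_\nu(x)$ are bounded. They are also Lipschitz in $\nu$ for the total variation norm, uniformly in $x\in\bar\Omega$.

*Step 2: uniform mixing for a frozen bank.* Let $P^\nu_u$ be the transition kernel of (9). Reflected Brownian motion on $\Omega$ has a bounded transition density at time one. The drift is bounded by $2L$, so the Girsanov density over a unit of time has second moment at most $e^{2\beta L^2}$. Hence $P_1^\nu(x,\cdot)$ has a density that is bounded in $L^2(\pi)$, uniformly in $x$ and $\nu$.

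The density of $G[\nu]$ lies between $k_0^{2\beta}$ and $k_0^{-2\beta}$. Thus $G[\nu]$ inherits the Poincaré inequality of $\Omega$, with a uniform constant. Since (9) is reversible for $G[\nu]$,

$$
|P^\nu_u(x,\cdot)-G[\nu]|_{\rm TV}\le Ce^{-c_1u}\qquad\text{for all }x,\nu\text{ and }u\ge0 .\tag{23}
$$

*Step 3: freezing the bank.* Let $t\ge8$, $u=t^{1/3}$ and $s=t-u\ge t/2$. On $[s,t]$ the bank stays within $Cu/t$ of $\nu_s$ in total variation.

Condition on the history $\mathcal F_s$ up to time $s$. Compare (12) with the system in which particle $i$ alone uses the frozen drift $V^\#_{p,\nu_s}$ on $[s,t]$. The two drifts differ by at most $Cu/t$, and only in that particle. By Girsanov's theorem, the relative entropy of the two path laws is at most $Cu^3/t^2=C/t$. Pinsker's inequality and (23) give

$$
\big|\operatorname{Law}(X^i_t\mid\mathcal F_s)-G[\nu_s]\big|_{\rm TV}\le Ct^{-1/2}.\tag{24}
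$$

*Step 4: conclusion.* Differentiating the bank in (12) gives

$$
\frac d{dt}F(\nu_t)=\frac1{(1+t)N}\sum_{i=1}^N\varphi_{\nu_t}(X^i_t).
$$

Exchanging $\nu_t$ and $\nu_s$ in $\varphi$ or in $F$ costs at most $Ct^{-2/3}$. By (21) and (24), the function $\bar F(t)=\mathbb EF(\nu_t)$ therefore satisfies

$$
\bar F'(t)\le\frac{-c_0\bar F(t)+Ct^{-1/2}}{1+t}\qquad(t\ge8).
$$

Let $c=\min\{c_0,1/4\}$. The derivative of $(1+t)^c\bar F(t)$ is then bounded above by an integrable function, so $\bar F(t)\le Ct^{-c}$. Together with (22) and (24), this proves both estimates of the theorem.

For almost sure convergence, take $t_j=e^{\sqrt j}$. The series $\sum_j\mathbb E\|\nu_{t_j}-q_\beta\|^2$ converges, so $\|\nu_{t_j}-q_\beta\|\to0$ almost surely. Between $t_j$ and $t_{j+1}$ the bank moves by at most $C(t_{j+1}/t_j-1)$ in total variation, which tends to zero. ∎
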